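# SEED: Seeded Extraction of Edge Directions, and a Matching Low-Degree Lower Bound, for Binary Latent Feature Models with Random Profiles and Few Pure Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Huang and Xu (2026) recover $K$ binary latent features exactly from an $N\times J$ data matrix, using pure rows and a signal condition that involves large powers of $K$. We study how far this condition can be weakened for the profile design of their simulations: independent uniform profiles, plus a fixed number of pure rows per feature. We assume Gaussian noise, no intercept, $K\le J\le N$, and $N=K^\gamma$ with fixed $\gamma>1$. Let $\lambda$ be the squared smallest singular value of the loading matrix divided by the noise variance. Their condition requires $\lambda\gg K^7\log N$.

For $\gamma<2$ we locate a computational threshold at $\lambda=K^{3/2}/\sqrt N$. A factor $K^{\epsilon}$ above it, a polynomial-time algorithm recovers every profile for arbitrary loadings. A factor $K^{\epsilon}$ below it, with randomly rotated orthogonal loadings, polynomials of degree $K^{c\epsilon}$ do asymptotically no better than guessing an entry of a random profile. For $\gamma>2$, the algorithm needs only $\lambda\ge K^\epsilon$. With unlimited computation and known noise level, the sharp threshold is $8\log(NK)$. The lower bound holds even if all rows except the pure ones are noiseless.

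**Keywords:** Binary Latent Feature Models; Pure Rows; Exact Recovery; Low-degree Polynomials; Statistical–Computational Gaps.

## 1 Introduction

**Binary Latent Features and Pure Rows.** Suppose we observe $R=A\Theta^\top+E$, where $A\in\{0,1\}^{N\times K}$ records the features of $N$ units, $\Theta\in\mathbb R^{J\times K}$ holds the loadings, and $E$ is noise. The noiseless rows are vertices of a parallelotope. The *pure rows*, which have exactly one active feature, are its edge vectors.

The CRYSTAL method of Gu, Huang and Xu (2026) finds one pure row per feature and expresses all other rows in that basis. A uniform profile is pure with probability only $K2^{-K}$, so their intercept-free simulations add five identity blocks to a Bernoulli$(1/2)$ design. We ask how much signal is needed to make use of these few noisy rows.

**Existing Results and What They Leave Open.** Write $\lambda=\sigma_K(\Theta)^2/\sigma^2$, where $\sigma^2$ is the noise variance. In this design $\sigma_K(A)\asymp\sqrt N$, and $A$ has condition number of order $\sqrt K$. Assumption 1 of Gu, Huang and Xu therefore requires $\lambda\gg K^7\log N$, and $\lambda\gg K^9\log N$ for orthogonal loadings of equal length.

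Without noise or pure rows, Slawski et al. (2013) factor the data in time exponential in $K$. Kueng and Tropp (2019) do so in polynomial time under a condition that forces $N\gtrsim K^2$.

The closest statistical work concerns independent component analysis. Auddy and Yuan (2023) show that order $K$ samples suffice in principle, and that about $K^2$ suffice in polynomial time. They also derive a quadratic low-degree lower bound from a testing problem. Their model has no pure rows, and we show that pure rows can break the quadratic barrier. We know of no earlier computational lower bound that accounts for them.

**Pure Rows as Seeds.** When $\lambda\ll K$, a noisy pure row is almost orthogonal to the edge it represents. It is then a poor basis vector, but it can still start an iteration driven by the other rows. One fourth-cumulant step cleans it if $N\lambda^2\gg K^3$. For $N\ll K^2$, we show that no low-degree method improves this exponent, even by using all $K$ seeds jointly.

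**Methodological Contribution: SEED.** Our algorithm identifies pure rows by their leverage and applies an empirical cumulant operator to the outer product of each one. Its ingredients have precedents. Fourth moments were used to learn parallelotopes by Frieze et al. (1996) and Nguyen and Regev (2006). The cumulant operator on matrices appears in Cardoso and Souloumiac (1993). Montanari and Richard (2014) showed that side information helps power iteration in tensor PCA.

**Theoretical Contributions.** Take Gaussian noise, the design above, $K\le J\le N=K^\gamma$, and $\lambda=K^\alpha$ with fixed $\alpha>0$.

| | $1<\gamma<2$ | $\gamma>2$ |
|---|---|---|
| CRYSTAL's guarantee requires | $\alpha>7$ | $\alpha>7$ |
| SEED succeeds (Theorem 1) | $\alpha>(3-\gamma)/2$ | every $\alpha$ |
| Exhaustive search with known $\sigma$ succeeds (Theorem 2) | every $\alpha$ | every $\alpha$ |
| Low-degree polynomials fail (Theorem 3) | $\alpha<(3-\gamma)/2$ | |

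The critical exponent decreases from $1$ to $1/2$ as $\gamma$ goes from $1$ to $2$, and then jumps to $0$.

Theorem 3 is the main result. Its proof builds on the cumulant method of Schramm and Wein (2022) and the dual certificates of Sohn and Wein (2025). The first method draws its certificate from Gaussian noise, which is too weak here. We use the randomness of the profiles instead, and remove the resulting errors by a contraction argument. Graph-indexed polynomials for rotation-invariant problems were used by Kunisky et al. (2024). Carpentier and Verzelen (2026) prove low-degree bounds for non-overlapping clusters with orthogonal means.

**Organization.** Section 2 gives the model and Section 3 the algorithm. Section 4 states the recovery guarantees and Section 5 the lower bound. Section 6 discusses limitations. Complete proofs follow the references.

## 2 Model and Cumulant Geometry

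Let $r_i$ and $a_i$ denote the rows of $R$ and $A$, written as column vectors.

**Definition 1 (Seeded design).** In $R=A\Theta^\top+E$, the matrix $A$ has $m$ copies of each basis vector $e_1,\dots,e_K$ at fixed unknown positions. Its other $n=N-mK$ rows, called *generic*, are independent and uniform on $\{0,1\}^K$. The entries of $E$ are independent $N(0,\sigma^2)$ variables, independent of $A$.

The number $K$ is known. *Exact recovery* means returning $A$ up to a permutation of its columns.

Let $V\in\mathbb R^{J\times K}$ have orthonormal columns, with $B=V^\top\Theta$ invertible. The projected row $z_i=V^\top r_i$ has *latent coordinates*
$$
B^{-1}z_i=a_i+\xi_i,\qquad \xi_i\sim N(0,\Gamma),\qquad \Gamma=\sigma^2(B^\top B)^{-1}. \tag{1}
$$
From four projected generic rows form $\mathbf d=z-z'$ and $\mathbf d'=z''-z'''$. For a symmetric matrix $Q$, put
$$
S(Q)=-4\Big[(\mathbf d^\top Q\mathbf d-\mathbf d'^\top Q\mathbf d')\,\mathbf d\mathbf d^\top-(\mathbf d^\top Q\mathbf d')(\mathbf d\mathbf d'^\top+\mathbf d'\mathbf d^\top)\Big].
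$$

**Proposition 1.** *In latent coordinates, $\mathbb E\,S(Q)=\operatorname{Diag}(Q)$, the diagonal part of $Q$.*

This identity explains the threshold. For orthogonal loadings, a pure row is $h=e_k+\xi$, where $\xi$ has small coordinates but squared length about $K/\lambda$. Hence $hh^\top$ is far from $e_ke_k^\top$, while its diagonal part is close. Averaging $S(hh^\top)$ over the sample estimates that diagonal part with spectral error about $\sqrt{K/N}\cdot K/\lambda$. This error is small when $N\lambda^2\gg K^3$.

## 3 SEED Method

**Algorithm 1: SEED**

**Input:** $R$, $K$, a number of rounds $L$, and a grouping rule for Step 4.

1. For each $i$, let $(s_k,v_k)_{k\le K}$ be the leading singular values and right singular vectors of $R$ without row $i$. Declare row $i$ pure if $N\sum_k\langle r_i,v_k\rangle^2/s_k^2<K/2$.
2. Split the other rows into a training half and a test half. Divide the training half into $L+2$ equal batches.
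3. Let $V$ hold the top $K$ right singular vectors of the first batch, and set $z_i=V^\top r_i$. Let $\hat\mu$ and $\hat C/4$ be the sample mean and covariance of the $z_i$ in the second batch.
4. Group the pure rows. Use singletons, or a supplied grouping, or join $p\ne p'$ when $z_p^\top\hat C^{-1}z_{p'}>1/2$. Each group's average of $z_p$ is a *seed* $h$.
5. For each seed set $M_0=hh^\top$. For $t=1,\dots,L$, let $M_t$ be the average of $S(\hat C^{-1}M_{t-1}\hat C^{-1})$ over disjoint quadruples in batch $t+2$.
6. Let $w$ maximize $w^\top M_Lw$ subject to $w^\top\hat Cw=1$. Split the test rows by the sign of $w^\top(z_i-\hat\mu)$. Label the two parts $1$ and $0$ so that their means satisfy $(\bar z^{(1)}-\bar z^{(0)})^\top\hat C^{-1}h>0$.
7. Repeat with the halves exchanged, keeping the groups. Each seed now has a binary column on the generic rows. Keep the distinct columns, and assign each pure row to the feature of its seed.

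For fixed $L$, the algorithm uses polynomially many standard matrix operations. It does not use $\sigma$.

## 4 Theoretical Guarantees for Recovery

Limits are taken as $K\to\infty$.

**Assumption 1.** *For a fixed $\epsilon\in(0,1)$, we have $K^{1+\epsilon}\le N\le K^{1/\epsilon}$, $K\le J\le N$, and $1\le m\le N/(2K)$.*

### 4.1 Recovery in Polynomial Time

**Theorem 1.** *In the seeded design, suppose that Assumption 1 holds and $\lambda\ge K^\epsilon$. SEED achieves exact recovery with probability tending to one, uniformly in $\Theta$, in each of the following cases.*

*(a) $N\lambda^2\ge K^{3+\epsilon}$, using $L=1$ and singleton groups.*

*(b) $N(m\lambda)^2\ge K^{3+\epsilon}$, using $L=1$ and grouping by feature. The grouping must be supplied unless $\lambda\ge K^{1/2+\epsilon}$, in which case Step 4 finds it.*

*(c) $N\ge K^{2+\epsilon}$, using $L=\lceil1/\epsilon\rceil+1$ and singleton groups.*

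No incoherence, eigengap or condition-number assumption is made on $\Theta$. On the recovery event, least squares for $\Theta$ coincides with least squares given the true $A$, so its error bounds and confidence regions remain asymptotically valid. Case (c) agrees with the quadratic sample size of Auddy and Yuan (2023). Cases (a) and (b) go below it.

### 4.2 Recovery with Unlimited Computation

**Theorem 2.** *In the seeded design, suppose that Assumption 1 holds and $\sigma$ is known.*

*(a) If $\lambda\ge(8+\epsilon)\log(NK)$, some estimator achieves exact recovery with probability tending to one, uniformly in $\Theta$.*

*(b) If $\Theta^\top\Theta=\sigma^2\lambda I$ and $\lambda\le(8-\epsilon)\log(NK)$, every estimator achieves exact recovery with probability tending to zero, even if $\Theta$ is known.*

Thus unknown loadings cost nothing in the first-order statistical threshold. Any polynomial dependence on $K$ in this design must have a computational cause.

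## 5 A Low-Degree Lower Bound

Fix $V_0\in\mathbb R^{J\times K}$ with orthonormal columns. Independently of $(A,E)$, draw
$$
\Theta=\sigma\sqrt\lambda\,V_0O,\qquad O\text{ Haar distributed on }\{O\in \mathrm O(K):O\mathbf 1=\mathbf 1\}. \tag{2}
$$
These loadings are perfectly conditioned. The constraint $O\mathbf 1=\mathbf 1$ makes the mean of a generic row uninformative about $O$. Define
$$
\eta=\max\Big\{\frac1K,\frac{(m\lambda)^2}{K^2}\Big\},\qquad 
\rho=\frac{N\eta}{K}=\max\Big\{\frac N{K^2},\frac{N(m\lambda)^2}{K^3}\Big\}.
$$

**Theorem 3.** *Consider the seeded design with $m\ge1$, $N>mK$, and loadings (2). Let $D\ge2$ be an integer with $\rho\le D^{-300}$. For every generic row $i$, every feature $k$, and every polynomial $f$ of degree at most $D$,*
$$
\mathbb E\big(f(R)-A_{ik}\big)^2\ \ge\ \tfrac14\big(1-D^{46}\sqrt\eta\big)\ \ge\ \tfrac14\big(1-\eta^{1/3}\big).
$$
*The polynomial may depend on $V_0,\sigma,\lambda$ and on the positions and features of the pure rows. The bound remains true if the generic rows are observed without noise.*

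The constant guess $1/2$ has error $1/4$. Since the pure rows are labelled, the failure is not caused by permutation symmetry.

**Corollary 1.** *In the setting of Theorem 3, suppose that $N\le K^{2-\epsilon}$ and $N(m\lambda)^2\le K^{3-\epsilon}$. Then every polynomial of degree at most $K^{\epsilon/300}$ has mean squared error at least $1/4-o(1)$.*

For fixed $m$, Corollary 1 and Theorem 1 cover complementary ranges of exponents. The same holds for growing $m$ if the grouping is supplied or $\lambda\ge K^{1/2+\epsilon}$. For example, with five identity blocks and $N=K^{3/2}$, the threshold is $\lambda=K^{3/4}$, although $\lambda=21\log K$ suffices statistically.

**Remark 1.** Nonnegative loadings do not remove the obstruction. Choose $V_0\mathbf 1_K$ to be a positive multiple of $\mathbf 1_J$, and add $\sigma\sqrt\lambda\,\mathbf 1_J\mathbf 1_K^\top$ to $\Theta$. All loadings become nonnegative and $\sigma_K(\Theta)$ is unchanged. Since $\mathbf 1^\top a_i=\mathbf 1^\top Oa_i$, the reduction in Section S.1.1 still applies. It also allows a known intercept and additional zero profiles.

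## 6 Discussion

For uniform profiles, Gaussian noise and a fixed number of pure rows per feature, the requirement $\lambda\gg K^7\log N$ can be lowered to $K^{3/2+\epsilon}/\sqrt N$ when $N=K^\gamma$ and $1<\gamma<2$. Low-degree polynomials cannot lower this exponent.

Theorem 3 is unconditional, but it concerns polynomials. It is evidence, not proof, that all efficient algorithms fail, and such predictions have exceptions (Jia and Vijayaraghavan, 2026). The constant $300$ is not optimized.

Our recovery theorems do not cover intercepts, dependent features, or Bernoulli and Poisson responses. Sparse loadings may also make the problem easier than under (2). Finally, the bounds need not match when $m$ grows polynomially, the pure rows are ungrouped, and $\lambda<\sqrt K$.

# Supplementary Material

## S.1 Proof of Theorem 3

The hypotheses give $K^{-1}\le\eta\le\rho\le D^{-300}$. In particular $D\le K/4$, and the second inequality of the theorem follows from $D\le\eta^{-1/300}$.

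### S.1.1 Reduction to a Certificate

Number the generic rows $1,\dots,n$. By symmetry, take $i=k=1$. Let $o_k$ be the columns of $O$, let $\beta^2=m\lambda$, and set
$$
x_i=2a_i-\mathbf 1,\qquad y_i=Ox_i,\qquad h_k=\beta o_k+\zeta_k .
$$
Here $h_k$ is $\sqrt m/\sigma$ times the average of $V_0^\top r_p$ over the pure rows of feature $k$. Thus the $\zeta_k$ are independent standard Gaussian vectors.

Since $Oa_i=(y_i+\mathbf 1)/2$, the matrix $R$ is an affine function of $(y,h)$ plus independent Gaussian noise. Averaging $f$ over that noise increases neither its degree nor its error. It therefore suffices to find a random variable $u$ such that
$$
\mathbb E[uf]=\mathbb E[x_{11}f]\ \text{ for all }f(y,h)\text{ of degree at most }D,\qquad \|u\|_2\le D^{23}\eta^{1/4}. \tag{3}
$$
Indeed, (3) gives $\mathbb E(f-x_{11})^2\ge\|f\|_2^2-2\|u\|_2\|f\|_2+1\ge1-\|u\|_2^2$, and $A_{11}=(x_{11}+1)/2$.

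Introduce formal vector variables $t_1,\dots,t_n,T_1,\dots,T_K$, each with $K$ coordinates. Put
$$
Z=\exp\Big(\sum_i\langle t_i,y_i\rangle+\sum_k\langle T_k,h_k\rangle\Big),\qquad \mathcal S(u)=\frac{\mathbb E[uZ]}{\mathbb E Z},
$$
viewed as formal power series. Let $\mathcal I$ be the ideal generated by $\|t_1\|^2,\dots,\|t_n\|^2$ and all monomials of degree above $D$. Write $\equiv$ for equality modulo $\mathcal I$.

**Lemma 1.** *If $\mathcal S(u)\equiv\mathcal S(x_{11})$, the identities in (3) hold.*

*Proof.* The series $g=\mathbb E[(u-x_{11})Z]$ lies in $\mathcal I$, and $\mathbb E[(u-x_{11})f]=(f(\partial)g)(0)$. Every polynomial in $y_i$ is a sum of harmonic polynomials times powers of $\|y_i\|^2$. As $\|y_i\|^2=K$, we may assume that $f$ is harmonic in each $y_i$.

The pairing $(f(\partial)g)(0)$ annihilates monomials of degree above $D$. Under this pairing, multiplication by $\|t_i\|^2$ is adjoint to the Laplacian in $y_i$. Hence it annihilates all of $\mathcal I$. ∎

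Write $\tau_{ik}=\langle t_i,o_k\rangle$ and $\log\cosh\tau=\tau^2/2+\sum_{r\ge4}c_r\tau^r$. All Taylor coefficients of $\log\cosh$ and $\tanh$ have modulus at most one. Since $\sum_k\tau_{ik}^2=\|t_i\|^2$, the series $\mathbb E[Z\mid O]$ equals $e^H$ times a factor not involving $O$, where
$$
H=\beta\sum_k\langle T_k,o_k\rangle+\sum_{r\ge4}c_r\sum_{i,k}\tau_{ik}^r. \tag{4}
$$
Consequently $\mathcal S(u)=\mathcal G(\mathcal S_O(u))$, with
$$
\mathcal S_O(u)=\frac{\mathbb E[uZ\mid O]}{\mathbb E[Z\mid O]},\qquad \mathcal G(F)=\frac{\mathbb E[Fe^H]}{\mathbb E e^H}.
$$
For a set $U$ of distinct pairs and Hermite polynomials $\mathrm{He}_\nu$, independence gives
$$
\mathcal S_O\Big(\prod_{(i,k)\in U}x_{ik}\prod_{l,k}\mathrm{He}_{\nu_{lk}}(\langle\zeta_l,o_k\rangle)\Big)=\prod_{(i,k)\in U}\tanh\tau_{ik}\prod_{l,k}\langle T_l,o_k\rangle^{\nu_{lk}}. \tag{5}
$$

### S.1.2 Cumulants of the Rotation

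For a partial matching $p$ of $[s]$ with $\nu(p)$ unmatched points, and for $a\in[K]^s$, define
$$
\delta_p(a)=K^{-\nu(p)/2}\prod_{\{j,j'\}\in p}1\{a_j=a_{j'}\}.
$$
The next expansion is of Weingarten type (Collins and Śniady, 2006). We derive it from a standard Schwinger–Dyson identity, as used for example by Chatterjee (2019).

**Lemma 2.** *For $1\le s\le K/4$, the joint cumulants of $O$ have the form*
$$
\kappa(O_{a_1k_1},\dots,O_{a_sk_s})=K^{1-s}\sum_{p,q}\omega_s(p,q)\,\delta_p(a)\delta_q(k),\qquad \sum_{p,q}|\omega_s(p,q)|\le(16s)^s.
$$

*Proof.* Let $P=I-\mathbf 1\mathbf 1^\top/K$ and $W=O-\mathbf 1\mathbf 1^\top/K$. Then $W$ is Haar orthogonal on $\mathbf 1^\perp$ and has mean zero. The case $s=1$ is $\mathbb EO_{ak}=1/K$. Higher cumulants of $O$ and $W$ agree.

Invariance of Haar measure shows that the derivation $X_{ab}$ defined by $X_{ab}W_{cl}=P_{ca}W_{bl}-P_{cb}W_{al}$ satisfies $\mathbb E\,X_{ab}F=0$ for smooth $F$. Apply this to $W_{bk}F$ and sum over $b$:
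$$
(K-2)\,\mathbb E[W_{ak}F]=\sum_{b,l}\mathbb E\big[(P_{ab}P_{kl}-W_{al}W_{bk})\,\partial_{bl}F\big].
$$
For $F=e^{\langle M,W\rangle}$ and $\Lambda(M)=\log\mathbb EF$, this reads
$$
(K-2)\partial_{ak}\Lambda=(PMP)_{ak}-\sum_{b,l}M_{bl}\big(\partial_{al}\partial_{bk}\Lambda+\partial_{al}\Lambda\,\partial_{bk}\Lambda\big).
$$
Differentiate $s-1$ times at zero. Write $\kappa_U$ for the cumulant of $(W_{a_jk_j})_{j\in U}$, and let $\pi_j$ exchange $k_1$ and $k_j$. We obtain
$$
\Big(K-2+\sum_{j=2}^s\pi_j\Big)\kappa_{[s]}=1\{s=2\}P_{a_1a_2}P_{k_1k_2}-\sum_{j=2}^s\pi_j\sum_{U\ni1,\ U\not\ni j}\kappa_U\,\kappa_{[s]\setminus U}.
$$

Each $\pi_j$ permutes the tensors $\delta_p\delta_q$. By a Neumann series, the operator on the left is invertible. Its inverse preserves their span and multiplies the $\ell_1$ norm of coefficients by at most $(K-1-s)^{-1}\le2/K$. The tensor $P_{a_1a_2}P_{k_1k_2}$ has four coefficients of modulus one.

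By induction, $\kappa_{[s]}$ lies in the span, with coefficient norm $(s-1)!\,K^{1-s}b_s$, where
$$
b_1=0,\qquad b_s\le8\cdot1\{s=2\}+2\sum_{j=1}^{s-1}b_jb_{s-j}.
$$
Comparison with the Catalan recursion gives $b_s\le2^{2s-1}\mathrm{Cat}_{s-1}\le16^s$. ∎

### S.1.3 Diagrams and Their Lifts

A *diagram* $G$ consists of row nodes, feature nodes, $d(G)$ legs attached to nodes, and a partial matching of the legs. Every node has at least one leg. At most one node of each kind is *pinned*. A *strand* is a matched pair or an unmatched leg.

A labelling gives the row nodes distinct labels in $[n]$ and the feature nodes arbitrary labels in $[K]$. Pinned nodes receive label $1$. A leg carries the vector $t_i$ or $T_k$ corresponding to its node. With $\bar e=\mathbf 1/\sqrt K$, define
$$
P_G=\sum_{\text{labellings}}\ \prod_{\text{pairs}}\langle v,v'\rangle\prod_{\text{unmatched legs}}\langle v,\bar e\rangle,
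$$
$$
|G|^2=N^{\#\text{unpinned row nodes}}\,K^{\#\text{unpinned feature nodes}\,+\,\#\text{pairs}}. \tag{6}
$$

Call $G$ *admissible* if $d(G)\le D$ and no pair joins two legs of the same row node. Otherwise $P_G\equiv0$. Let $\mathcal V$ be the finite-dimensional vector space freely spanned by admissible diagrams, with norm
$$
\Big\|\sum_G\alpha_GG\Big\|=\sum_G|\alpha_G|\,D^{d(G)}|G|.
$$
Extend $G\mapsto P_G$ linearly.

Expand each strand using an index $k\in[K]$:
$$
\langle v,v'\rangle=\sum_k\langle v,o_k\rangle\langle v',o_k\rangle,\qquad \langle v,\bar e\rangle=K^{-1/2}\sum_k\langle v,o_k\rangle. \tag{7}
$$
For admissible $G$, define the *lift* $\mathcal L(G)$ from this expansion of $P_G$. Keep only terms whose strand indices are all distinct. Then replace $\tau_{ik}$ by $x_{ik}$, and $\langle T_l,o_k\rangle^\nu$ by $\mathrm{He}_\nu(\langle\zeta_l,o_k\rangle)$. Admissibility ensures that no $x_{ik}$ is repeated within a term. Extend $\mathcal L$ linearly.

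**Lemma 3.** *For $g\in\mathcal V$, $\|\mathcal L(g)\|_2\le\|g\|$.*

*Proof.* Suppose $G$ has $d$ legs, of which $\nu$ are unmatched. Its lift has at most $|G|^2K^\nu$ terms, each with coefficient $K^{-\nu/2}$. Given $O$, terms arising from different monomials are orthogonal, and each has second moment at most $d!$.

A term is determined by the variable carried by each leg, so at most $d^d$ terms share a monomial. Hence $\|\mathcal L(G)\|_2^2\le d!\,d^d|G|^2\le D^{2d}|G|^2$. Apply the triangle inequality. ∎

### S.1.4 Averaging over the Rotation

A *diagram with sources* $F$ is a diagram in which some legs are grouped into sources instead of strands. A source with legs $v_1,\dots,v_r$, where $r\ge2$, contributes the factor $\sum_k\prod_j\langle v_j,o_k\rangle$ to $P_F$. Its *weight* is $K^{1/2}\eta^{(r-2)/4}$.

We also allow $P_F=\tau_{11}^r$ for $r\ge1$. This has one pinned row node and a single *root source*, whose index is fixed at $1$. The root has weight $\eta^{r/4}$.

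In both cases, let $|F|_0$ be given by (6), and let $|F|$ be $|F|_0$ times the product of the source weights.

**Lemma 4.** *Suppose $F$ has $d\le D$ legs, of which $\ell\ge1$ lie in sources. Then $\mathcal G(P_F)\equiv P_g$ for some $g\in\mathcal V$ with $\|g\|\le D^{20\ell+d}|F|$.*

*Proof.* **Step 1: expansion.** Expand $e^H=\sum_jH^j/j!$ using (4). Each factor is either a *seed vertex* with one leg, or a *data vertex* with $r\ge4$ legs and a freely summed row label. Each vertex has a freely summed feature index.

Every leg of a source or vertex is linear in $O$. The moment–cumulant formula therefore writes $\mathbb E[P_Fe^H]$ as a sum over partitions of these legs into blocks. The vertices not connected to any source through blocks sum to the factor $\mathbb Ee^H$, because their labels are free and $\binom{j}{j_1}/j!=1/(j_1!(j-j_1)!)$. Thus $\mathcal G(P_F)$ is the same sum, restricted to partitions that connect every vertex to a source.

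Let the vertices have $\ell'$ legs in total, and put $s=\ell+\ell'$. Modulo $\mathcal I$ we may assume $d+\ell'\le D$, so Lemma 2 applies to every block. It produces partial matchings $p,q$ of the $s$ legs, with each pair inside a block.

The matching $p$ turns these legs into strands. The matching $q$ identifies feature indices, and so partitions the sources and vertices into connected *classes*. Summing over the common index of a class contributes a factor $\varphi$ to the product of coefficient and size:

- The root's class has index $1$, so $\varphi=1$. Its seed legs, if any, attach to a pinned feature node.
- Any other class containing a seed becomes an unpinned feature node, so $\varphi=K^{1/2}$.
- Any remaining class gives a free sum, so $\varphi=K$.

Each data vertex becomes a row node. To restore distinct row labels, split the sum according to which labels coincide. This gives at most $D^{\ell'}$ diagrams, and merging nodes only reduces their size. Discard the inadmissible ones.

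**Step 2: the size of a term.** Suppose there are $b$ blocks, $n_d$ data vertices and $n_s$ seed vertices. Apart from the coefficients $\omega$ of Lemma 2, coefficient times size is at most $|F|_0X$, where
$$
X=K^{b-s-\nu(q)/2}\,K^{s/4}\,N^{n_d/2}\beta^{n_s}\prod_{\text{classes}}\varphi.
$$
The factor $K^{s/4}$ accounts for the at most $s/2$ pairs of $p$.

Form a bipartite multigraph on blocks and classes, with one edge for each pair or unmatched leg of $q$. It has $(s+\nu(q))/2$ edges, and each of its components contains a class with a source. If $n_0$ classes contain no source, then $b+n_0\le(s+\nu(q))/2$. Therefore
$$
X^2\le K^{-s/2-2n_0}N^{n_d}\beta^{2n_s}\prod\varphi^2. \tag{8}
$$

Consider a class with $j'$ seeds and $j$ other members, of degrees $r_1,\dots,r_j$. Put $\varrho=\sum_i(r_i-2)$. Connectivity requires at least $j+j'-1$ pairs, so $j'\le\varrho+2$. Since $\beta^2K^{-1/2}\le(K\eta)^{1/2}$, the class's share of $K^{-s/2}\beta^{2n_s}\prod\varphi^2$ is at most $\varphi^2K^{-\varrho/2-j}(K\eta)^{j'/2}$. Using $K\eta\ge1$, this is at most
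$$
\begin{cases}
K^{1-j}\eta^{\varrho/2+1}&\text{for the root's class},\\
K^{2-j}\eta^{\varrho/2+1}&\text{for another class with a seed},\\
K^{2-j}\eta^{\varrho/2}&\text{otherwise, where }\varrho\ge0.
\end{cases}
$$
For a class without a source, the factor $K^2$ cancels against (8). For a class with a non-root source, assign it to that source. If $z$ classes consist only of seeds, we obtain
$$
X^2\le\prod_{\text{sources}}(\text{weight})^2\ \cdot\ \eta^{z}\prod_{\text{data vertices}}\frac{N\eta^{(r-2)/2}}K. \tag{9}
$$

**Step 3: summation.** Each factor in the last product is at most $\rho^{(r-2)/2}\le\rho^{r/4}$. Let $r_*$ be the total degree of the data vertices. A class consisting only of seeds has at most two members. Every other seed is paired with a leg of a source or data vertex. Hence $n_s\le\ell+r_*+2z$, and $\ell'=r_*+n_s\le\ell+2r_*+2z$. By (9),
$$
|F|_0X\le|F|\,\rho^{(\ell'-\ell)_+/16}.
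$$

For a given $\ell'$ there are at most $2^{\ell'}$ ordered lists of vertex degrees and $D^s$ partitions. The coefficients $\omega$ contribute at most $(16D)^s$ in total. Coinciding row labels contribute $D^{\ell'}$, and the norm carries the factor $D^{d+\ell'}$. Since $32D^4\le D^9$ and $\rho^{1/16}\le D^{-10}$,
$$
\|g\|\le D^d|F|\sum_{\ell'\ge0}D^{9(\ell+\ell')}\rho^{(\ell'-\ell)_+/16}\le3D^{18\ell+d}|F|\le D^{20\ell+d}|F|.\qquad∎
$$

### S.1.5 Correcting the Lift

**Lemma 5.** *There is a linear map $\mathcal R:\mathcal V\to\mathcal V$ of norm at most $1/2$ such that $\mathcal S(\mathcal L(g))\equiv P_{g+\mathcal Rg}$.*

*Proof.* It suffices to treat one admissible diagram $G$. By (5), $\mathcal S_O(\mathcal L(G))$ is the expansion (7) of $P_G$, restricted to distinct strand indices, with each $\tau_{ik}$ replaced by $\tanh\tau_{ik}$.

Remove the restriction using
$$
1\{k_1,k_2,\dots\text{ are distinct}\}=\sum_{\pi}\operatorname{sgn}(\pi)\prod_j1\{k_j=k_{\pi(j)}\},
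$$
where $\pi$ ranges over permutations of the strands. Each cycle now has one free index. Expand every $\tanh$, and discard terms of degree above $D$.

A cycle of length one in which only linear terms were chosen sums back to its original strand, by (7). If all cycles are of this kind, we get $P_G$, which $\mathcal G$ leaves unchanged.

Every other cycle is a source. Suppose it comes from $j$ strands and has $r$ legs after the expansion. Then either $j\ge2$ and $r\ge2$, or $j=1$ and $r\ge3$. Each absorbed pair removes a factor $K^{1/2}$ from the size, and each absorbed unmatched leg brings the coefficient $K^{-1/2}$. So the source multiplies coefficient times size by at most
$$
K^{(1-j)/2}\eta^{(r-2)/4}\le\eta^{(r+2j-4)/4}\le\eta^{r/12}.
$$

At most $D^{2\ell}$ terms have $\ell$ source legs in total. Indeed, such a term is determined by the original leg from which each source leg arose, and by the permutation of the at most $\ell$ strands involved. Its degree is at most $d(G)+\ell$. Apply Lemma 4 to these terms and call the sum $\mathcal RG$. Since $\eta^{1/12}\le D^{-25}$,
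$$
\|\mathcal RG\|\le\|G\|\sum_{\ell\ge2}\big(D^{23}\eta^{1/12}\big)^\ell\le\tfrac12\|G\|.\qquad∎
$$

**Completion of the proof.** We have $\mathcal S_O(x_{11})=\tanh\tau_{11}$. Lemma 4, applied to root sources, gives $\mathcal S(x_{11})\equiv P_{g_0}$ with
$$
\|g_0\|\le\sum_{r\ge1}D^{21r}\eta^{r/4}\le2D^{21}\eta^{1/4}.
$$
Set $u=\mathcal L\big((I+\mathcal R)^{-1}g_0\big)$. Lemma 5 gives $\mathcal S(u)\equiv\mathcal S(x_{11})$, and Lemma 3 gives $\|u\|_2\le2\|g_0\|\le D^{23}\eta^{1/4}$. By Lemma 1, $u$ satisfies (3). ∎

## S.2 Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Let $\Sigma=\operatorname{Cov}(\mathbf d)$, and let $\kappa_4(Q)$ be the fourth cumulant tensor of $\mathbf d$ contracted with $Q$. Then
$$
\mathbb E[(\mathbf d^\top Q\mathbf d)\mathbf d\mathbf d^\top]=\kappa_4(Q)+\operatorname{tr}(Q\Sigma)\Sigma+2\Sigma Q\Sigma.
$$
The terms of $S(Q)$ involving $\mathbf d'$ cancel the last two summands. Gaussian noise does not affect fourth cumulants. The coordinates of $a-a'$ are independent, each with fourth cumulant $-1/4$. Hence $\kappa_4(Q)=-\operatorname{Diag}(Q)/4$. ∎

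We use three standard facts.

- **(F1)** A polynomial $Y$ of degree $r$ in independent standard Gaussian and uniform sign variables satisfies $\|Y\|_p\le(p-1)^{r/2}\|Y\|_2$ for $p\ge2$ (O'Donnell, 2014, Chapters 9 and 11).
- **(F2)** An $n'\times k$ matrix with independent isotropic rows of bounded sub-Gaussian norm has all singular values in $\sqrt{n'}\pm(C\sqrt k+t)$, except with probability $2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39).
- **(F3)** Independent centered symmetric $K\times K$ matrices with $\|Y_j\|\le b$ and $\|\sum_j\mathbb EY_j^2\|\le v$ satisfy $\mathbb P(\|\sum_jY_j\|\ge t)\le2K\exp\{-t^2/(2v+2bt/3)\}$ (Tropp, 2012).

Write $Y\prec Y'$ if $\mathbb P(|Y|>K^cY')\le K^{-C}$ for all fixed $c,C>0$ and all large $K$. Such bounds survive unions over polynomially many events. Sections S.2.1 and S.2.2 use only Assumption 1 and $\lambda\to\infty$.

### S.2.1 Projection

For a generic row, $\Omega=\mathbb E\,a_ia_i^\top=(I+\mathbf 1\mathbf 1^\top)/4$, and $\Omega^{-1/2}a_i$ has bounded sub-Gaussian norm. Let $U$ be a fixed set of rows containing $n'\asymp N$ generic rows. The pure rows contribute at most $mI\preceq(2N/K)\Omega$ to $A_U^\top A_U$. By (F2), except with probability $e^{-cK}$,
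$$
A_U^\top A_U=(1+o(1))\,n'\Omega\ \text{ in the semidefinite order},\qquad \|E\|\le C\sigma\sqrt N. \tag{10}
$$

Let $V$ hold the top $K$ right singular vectors of $R_U$. Then $\|R_U(I-VV^\top)\|\le\|E\|$, so $\|A_U\Theta^\top(I-VV^\top)\|\le2\|E\|$. By (10), $\|\Theta^\top(I-VV^\top)\|\le C\sigma$. Therefore
$$
\sigma_K(B)^2\ge\sigma^2(\lambda-C^2),\qquad \|\Gamma\|\le(1+o(1))/\lambda. \tag{11}
$$
Conditionally on $V$, the rows outside $U$ obey (1).

### S.2.2 Identifying the Pure Rows

Take $U=[N]\setminus\{i\}$. In latent coordinates, the projected rows in $U$ form the matrix $Y=A_U+E_UVB^{-\top}$. The second term has norm $o(\sqrt N)$, so $Y^\top Y=(1+o(1))n\Omega$. The statistic in Step 1 equals
$$
N(a_i+\xi_i)^\top(Y^\top Y)^{-1}(a_i+\xi_i)=(1+o(1))\frac Nn\,(a_i+\xi_i)^\top\Omega^{-1}(a_i+\xi_i).
$$
With probability tending to one, $\xi_i^\top\Omega^{-1}\xi_i\le4\|\xi_i\|^2=O(K/\lambda)=o(K)$ for all $i$. A profile with $j$ active features has $a^\top\Omega^{-1}a=4j(K+1-j)/(K+1)$. This is at most $4$ for pure rows. By Hoeffding's inequality, it is $(1+o(1))K$ for all generic rows.

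Thus Step 1 is correct with probability tending to one. We may analyze the remaining steps with the true set of pure rows supplied, so that the batches are fixed and independent.

### S.2.3 Growing the Seeds

Steps 4–6 are equivariant under invertible linear maps of the $z_i$, so we work in latent coordinates. Put $\delta=K^{-\epsilon/2}$. By (F2) and (11),
$$
\|\hat\mu-\mathbf 1/2\|+\|\hat C-I-4\Gamma\|\prec\sqrt{K/N}\le\delta. \tag{12}
$$
Since $\lambda\ge K^\epsilon$, it follows that $\|\hat C^{-1}-I\|\prec\delta$.

For distinct pure rows $p,p'$, fact (F1) shows that $z_p^\top\hat C^{-1}z_{p'}$ differs from the indicator of a shared feature by $\prec\delta+\sqrt K/\lambda$. So Step 4 finds the true groups when $\lambda\ge K^{1/2+\epsilon}$, and we may again treat them as supplied.

Fix a seed $h=e_k+\xi$ that averages $m'$ rows, where $m'=m$ in case (b) and $m'=1$ otherwise. Let $Q_t=\hat C^{-1}M_t\hat C^{-1}$, let $q_t$ be its diagonal vector, and let $F_t=\|Q_t\|_F$. The Gaussian vector $\xi$ is independent of $\hat C$ given $V$, so
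$$
\|q_0-e_k\|_\infty\prec\delta,\qquad F_0\prec1+K/(m'\lambda). \tag{13}
$$

By Proposition 1, $M_t=\operatorname{Diag}(Q_{t-1})+\Delta_t$. Given the past, $\Delta_t$ is an average of order $N$ independent centered matrices. We claim that, for unit vectors $v,v'$ determined by the past,
$$
|v^\top\Delta_tv'|\prec\frac{F_{t-1}}{\sqrt N},\qquad \|\Delta_t\|_F\prec\frac{KF_{t-1}}{\sqrt N},\qquad \|\Delta_t\|\prec\sqrt{\frac KN}\,F_{t-1}. \tag{14}
$$

To prove this, note that $\mathbf d$ is the image of independent signs and Gaussians under a linear map of bounded norm. Hence $\mathbf d^\top Q\mathbf d-\mathbf d'^\top Q\mathbf d'$ and $\mathbf d^\top Q\mathbf d'$ have $L^2$ norm $O(\|Q\|_F)$. By (F1) and Hölder's inequality, for each fixed $p$,
$$
\mathbb E(v^\top S(Q)v')^2\lesssim\|Q\|_F^2,\qquad \|\mathbb ES(Q)^2\|\lesssim K\|Q\|_F^2,\qquad (\mathbb E\|S(Q)\|^p)^{1/p}\lesssim K\|Q\|_F.
$$
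The first bound in (14) follows from (F1), and the second by summing over entries. For the third, truncate $S(Q)$ at norm $K^{1+c}\|Q\|_F$, with $c>0$ arbitrarily small. The probability of truncation, and its bias relative to $\|Q\|_F$, are smaller than every power of $1/K$. Now apply (F3) and use $K\le N$.

It follows from (14) that
$$
\|q_t-q_{t-1}\|_\infty\prec\delta\|q_{t-1}\|_\infty+\frac{F_{t-1}}{\sqrt N},\qquad F_t\prec\sqrt K\,\|q_{t-1}\|_\infty+\frac{KF_{t-1}}{\sqrt N}, \tag{15}
$$
$$
\|M_L-e_ke_k^\top\|\prec\|q_{L-1}-e_k\|_\infty+\sqrt{K/N}\,F_{L-1}. \tag{16}
$$

In cases (a) and (b), $L=1$ and $N(m'\lambda)^2\ge K^{3+\epsilon}$. By (13), the right side of (16) is $\prec\delta$.

In case (c), $K/\sqrt N\le\delta$ and $F_0\prec K$. Induction in (15), over a bounded number of rounds, gives $\|q_t-e_k\|_\infty\prec\delta$ and $F_t\prec\sqrt K+K\delta^t$. Thus $F_{L-1}\prec\sqrt K$, and the right side of (16) is again $\prec\delta$.

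### S.2.4 Decoding

The matrix $\hat C^{-1/2}M_L\hat C^{-1/2}$ differs from $e_ke_k^\top$ by $\prec\delta$ in norm. Hence $\|w-e_k\|\prec\delta$ after a change of sign, which does not affect the split. For a test row,
$$
w^\top(a_i+\xi_i-\hat\mu)=(a_{ik}-\tfrac12)+(w-e_k)^\top(a_i-\mathbf 1/2)+w^\top\xi_i+w^\top(\mathbf 1/2-\hat\mu). \tag{17}
$$
The test row is independent of $w$ given $V$, so the last three terms are all $\prec\delta$. The split therefore agrees with column $k$ of $A$.

Let $\hat\theta$ be the mean of the test rows with $a_{ik}=1$ minus the mean of those with $a_{ik}=0$. Then $\|\hat\theta-e_k\|\prec\delta$, and $\hat\theta$ is independent of the seed noise given $V$. Thus $|\hat\theta^\top\hat C^{-1}h-1|\prec\delta$, and Step 6 assigns the correct labels.

Finally, the $K$ columns of $A$ are distinct on the generic rows, except with probability $K^22^{-n}$. Step 7 therefore returns $A$ up to a column permutation. ∎

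## S.3 Proof of Theorem 2

**Part (a).** Following Auddy and Yuan (2023), we estimate kurtosis robustly over a net. Run Steps 1–3 with $L=1$. Sections S.2.1 and S.2.2 apply, as does (12). Replace $\hat C$ by $\tilde C=\hat C-4\sigma^2I$, computed in the observed coordinates. In latent coordinates, (12) gives $\|\tilde C-I\|\prec\delta$.

Take a $K^{-1}$-net of $\{w:w^\top\tilde Cw=1\}$ in the $\tilde C$-metric, of size at most $(3K)^K$. For each net point, $w^\top S(ww^\top)w$ has bounded variance, and its mean is $\sum_kw_k^4$ by Proposition 1. Estimate this mean from the third batch by the median of $\lceil20K\log K\rceil$ block means. By the Chebyshev and Hoeffding inequalities, the error exceeds $C\sqrt{K\log K/N}$ with probability at most $K^{-5K/2}$. The bound therefore holds over the whole net with probability tending to one.

Keep the points whose estimate is at least $1-K^{-\epsilon/4}$. Since $\sum_kw_k^4\le\|w\|^2\max_kw_k^2$, every kept point is within $O(K^{-\epsilon/8})$ of some $\pm e_k$. Conversely, the net point nearest each $\pm e_k$ is kept. A maximal $1$-separated subset of the kept points, in the $\tilde C$-metric, thus has exactly one point near each $\pm e_k$.

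For each pure row $p$, select the member of this subset that maximizes $w^\top z_p$. A given wrong member beats the right one with probability at most $e^{-(1-o(1))\lambda/4}$. There are at most $2mK^2\le NK$ such comparisons, so all selections are correct with probability tending to one.

Give a test row the label $1$ when $w^\top(z_i-\hat\mu)>0$. In (17), the second and fourth terms are $\prec K^{-\epsilon/8}$. The third is Gaussian with variance at most $(1+o(1))/\lambda$. The probability of any decoding error is therefore at most
$$
NK\,e^{-(1-o(1))\lambda/8}+o(1)\to0.
$$
Finish with Step 7.

**Part (b).** Smaller values of $\lambda$ can be simulated by shrinking $R$ and adding noise, so take $\lambda=(8-\epsilon)\log(NK)$. Reveal $\Theta$ and the pure profiles. The sufficient statistics for the generic rows are the independent variables $A_{ik}+N(0,1/\lambda)$.

Thresholding them at $1/2$ maximizes the probability of recovering the labelled matrix. Each entry is wrong with probability $\Phi(-\sqrt\lambda/2)=(NK)^{-1+\epsilon/8+o(1)}$. Hence the best success probability is $(1-\Phi(-\sqrt\lambda/2))^{nK}\to0$.

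Allowing a column permutation does not help. With probability tending to one, thresholding makes fewer than $n/10$ errors in every column, and any two columns of $A$ differ in at least $n/3$ generic rows. On this event, any column permutation of $A$ can be put in the correct order by comparison with the thresholded matrix. ∎
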